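# Probing Independently of Network Size: Tight Exploration Budgets for Anypath Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Anypath routing relies on delivery probabilities that must be measured, typically by having every node broadcast dummy packets on a fixed schedule. Existing guarantees call for more rounds of probing as the network grows. This paper shows that such growth is unnecessary and determines the required budget. Suppose that every link delivers with probability at least $p$, every node has at most $d$ neighbors, and at most $V$ nodes lie within $\lceil 1/p\rceil$ hops of any node. Then

$$\Theta\!\left(\frac{\min\{\log V,\ (\log d)/p\}}{p\,\varepsilon^2}\right)$$

rounds are necessary and sufficient to find an anypath whose expected cost is within a factor $1+\varepsilon$ of the optimum. The bound involves neither the number of nodes nor the route length, and it allows arbitrary correlation among the links of a node. When only the degree is bounded, we find the exact constant: the budget is $(1+o(1))\ln d/(2p^2\varepsilon^2)$ as $p,\varepsilon\to0$. We also prove that if data traffic keeps updating the estimates, $O(1/(p\varepsilon^2))$ rounds suffice in every topology, up to an additive cost that does not grow with the number of packets.

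**Index Terms**—Wireless networks, Opportunistic routing, Shortest Anypath routing, Link estimation, Sample complexity, DSEE.

## I. Introduction

Links in a wireless mesh lose many packets, but a broadcast missed by one neighbor is often heard by another. Anypath routing takes advantage of this by giving each node an ordered set of possible relays [1], [2]. The Shortest Anypath First (SAF) algorithm finds the best such sets when the delivery probabilities are known.

In practice these probabilities are estimated. Nourzad and Krishnamachari [3] estimate them using the Deterministic Sequencing of Exploration and Exploitation (DSEE) [4]. In each exploration round, every node broadcasts a dummy packet. For $N$ nodes with at most $d$ neighbors each, their schedule contains $N2^d\lceil f(t)\log t\rceil$ rounds by time $t$, where $f$ grows slowly. This leads to our question: *must each node probe more just because the network is larger?*

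There is reason to expect so. With a fixed number of probes per node, a large network contains many badly overrated links, and SAF actively seeks them out. We show that it cannot reach them cheaply enough for this to matter. An overrated node wastes at most $1/p$ broadcasts, so a detour of many more than $1/p$ hops toward it is not worthwhile. The budget therefore depends only on the size of a $1/p$-hop neighborhood. That dependence is real: in bounded-degree networks the worst-case budget is of order $1/(p^2\varepsilon^2)$, although $1/(p\varepsilon^2)$ probes measure any single link to relative accuracy $\varepsilon$. The extra factor disappears when the estimates are updated during exploitation.

Section II reviews earlier work, and Section III sets out the model. Section IV describes the algorithm. Section V proves the upper and lower bounds, and Section VI applies them to specific topologies. Section VII concludes.

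## II. Related Works

The most closely related work is [3], which states a regret bound of $O(N^22^d\log^2T)$ over a horizon $T$. It follows TSOR by Huang et al. [5], whose bound is also polynomial in $N$ and exponential in $d$. These results describe a fixed network as time grows. In contrast, we seek one budget that works for all networks at once, however small the gaps between competing routes. Like [3], we allow correlated links, whose practical importance was studied by Basalamah et al. [6].

Anypath routing is a stochastic shortest path problem, and probing resembles access to a generative model. Improving on Tarbouriech et al. [7], Chen et al. [8] settled the sample complexity of the general problem up to logarithms. With unit costs and largest optimal cost $B_\star$, their bound for additive error $\varepsilon B_\star$ is $\tilde O(B_\star/\varepsilon^2)$ samples per state-action pair. In a mesh, $B_\star$ grows with the diameter.

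Agarwal et al. [9] introduced a leave-one-out analysis of planning with an empirical model. Zurek and Chen [10] recently obtained sharp bounds for discounted and average-reward problems. They show that, under non-adaptive sampling, the samples per pair must in general grow with the logarithm of the number of state-action pairs. A similar logarithm appears in uniform sampling for best-arm selection [11]. Mahdian et al. [12] study selection from noisy values and raise shortest paths with noisy edge lengths as a further question, under a different criterion from ours. We know of no earlier budget for anypath routing that is independent of the network size.

Our proofs borrow several ideas. Lemma 3 extends the leave-one-out idea of [9] from one state to a whole route. The route counting follows the theory of greedy lattice animals [13]. Hiding a good state at a leaf of a tree is a standard lower-bound device [14]. Maximal inequalities are used to avoid union bounds over time, as in [15].

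## III. Background

### A. Anypath Routing with Correlated Links

The network is a known directed graph on $N$ nodes, with source $s$ and destination $z\ne s$. Every node has a path to $z$. Node $n$ has a set $\Gamma(n)$ of at most $d$ out-neighbors, where $d\ge2$. A broadcast by $n$ is received by a random set $S\subseteq\Gamma(n)$ with an arbitrary unknown law $P_n$. Distinct broadcasts are independent. The hyperlink delivery ratio is $p_{nJ}=P_n(S\cap J\neq\emptyset)$.

We assume that every link delivers with probability at least $p\in(0,1/2]$. Section VI shows that such a floor is needed. Put $R=1/p$ and $r=\lceil R\rceil$. Let $V\ge2$ bound the number of nodes within $r$ hops of any node, counting the node itself.

An anypath gives each node an ordered forwarding set. A node repeats its broadcast until some member receives it, and the highest-priority receiver takes over. The cost is the expected number of broadcasts needed to reach $z$, and $D_n$ denotes the least cost from $n$.

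For a vector $\phi$ indexed by nodes, write $\phi(S)=\min_{j\in S}\phi_j$, with $\phi(\emptyset)=\infty$. The optimality equations [2], [16] can be written as

$$D_z=0,\qquad \mathbb E_{P_n}\big(D_n-D(S)\big)^+=1\quad(n\ne z).\tag{1}$$

The optimal forwarding set of $n$ is $\{j\in\Gamma(n):D_j<D_n\}$, ordered by increasing $D$.

SAF solves (1) for any laws $Q_n$ under which all links have positive probability. Initially $z$ is settled with $\phi_z=0$, and $\phi=\infty$ elsewhere. The tentative value of an unsettled node $n$ is the root $x$ of $\mathbb E_{Q_n}(x-\phi(S))^+=1$, or $\infty$ if $n$ has no settled neighbor. The node with the least tentative value is settled at that value, with ties broken by a fixed order.

The left side of this equation is continuous in $x$ and strictly increasing once positive, so the root is unique. Settling a node at value $y$ does not change the left side for $x\le y$. Hence nodes are settled in nondecreasing order of value, and the final $\phi$ solves (1) for $Q$.

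### B. Deterministic Exploration

In a probing round, every node broadcasts once and records its reception set. Suppose that a rule turns $m$ rounds into an anypath, and let $C$ be the true cost of that anypath from $s$. The *excess* of the rule is $\mathbb E[C]/D_s-1$, which is its regret per packet relative to the optimal cost.

For a class of networks, $m^*(\varepsilon)$ is the least $m$ for which some rule has excess at most $\varepsilon$ throughout the class. Rules may know $p$ and may randomize. We write $\kappa=pm$.

## IV. Smoothed Anypath Routing

Let $S_{n,1},S_{n,2},\dots$ be the reception sets of the successive broadcasts of $n$. After $k$ broadcasts we use the estimate

$$\hat P_n^k=\frac1{k+1}\Big(\delta_{\Gamma(n)}+\sum_{i\le k}\delta_{S_{n,i}}\Big),$$

where $\delta_S$ is the point mass at $S$. This adds one fictitious probe heard by every neighbor, so no link is ever declared dead. A node stores only its list of reception sets, and no table of size $2^d$ is needed.

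**Algorithm 1: Smoothed Anypath Routing**

1. *Exploration:* run $m$ probing rounds.
2. Compute $\phi$ by running SAF on the estimates.
3. *Exploitation:* for each packet,
   - route it using the forwarding sets $\{j\in\Gamma(n):\phi_j<\phi_n\}$, ordered by increasing $\phi$;
   - in *updating mode* only, add the reception sets of its broadcasts to the records and repeat Step 2.

In *frozen mode* the routes depend on the probes alone, as decisions do in the original DSEE [4]. Updating mode follows [3], where data packets also refresh the estimates.

## V. Performance Analysis

Fix the output $\phi$ of SAF, and define

$$\mu_n=\mathbb E_{P_n}(\phi_n-\phi(S))^+,\qquad \xi_n=1-\mu_n<1.$$

A broadcast by $n$ lowers $\phi$ by $\mu_n$ on average, whereas the estimate predicts a drop of $1$. Thus $\xi_n$ measures how much $n$ is overrated.

Let $\tau_n\in[1,R]$ be the expected number of broadcasts in a visit to $n$. Let $\pi$ be the random list of nodes that transmit a packet, and let $\mathbb E'$ average over the packet's journey. The drops of $\phi$ along the journey add up to $\phi_s$, so

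$$C=\mathbb E'\sum_{n\in\pi}\tau_n,\qquad \phi_s=\mathbb E'\sum_{n\in\pi}\tau_n\mu_n.\tag{2}$$

For every $\alpha$, it follows that

$$(1-\alpha)C-\phi_s=\mathbb E'\sum_{n\in\pi}\tau_n(\xi_n-\alpha).\tag{3}$$

We use Ville's inequality [17]: a nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$. We write $\|X\|_2=(\mathbb EX^2)^{1/2}$.

### A. Estimation Errors Along a Route

**Lemma 1 (One node).** *Fix a node $n\ne z$ and a deterministic vector $\psi$ that is finite at some neighbor of $n$. Let $F(x)=\mathbb E_{P_n}(x-\psi(S))^+$, and let $x_k$ solve $\mathbb E_{\hat P_n^k}(x-\psi(S))^+=1$. For all $u,v\ge0$:*

*(a)* $\Pr(1-F(x_m)\ge u)\le \exp(1-\kappa u^2/2)$;

*(b)* $\Pr(1/F(x_m)\ge1+v)\le2\exp(-\kappa\min\{v,v^2\}/4)$;

*(c)* $\big\|(F(\sup_{k\ge m}x_k)-1)^+\big\|_2\le110/\sqrt\kappa$.

*Proof:* For $a>0$, let $x(a)$ solve $F(x)=a$, and set

$$Z_i=\frac{(x(a)-\psi(S_{n,i}))^+}{a},\qquad b=\frac{x(a)-\psi(\Gamma(n))}{a}.$$

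The $Z_i$ are i.i.d. in $[0,b]$ with mean $1$, so $b\ge1$. The neighbor with the least $\psi$ receives with probability at least $p$, so $a\ge pab$ and $b\le R$. The empirical expectation at $x(a)$ equals $a(b+\sum_{i\le k}Z_i)/(k+1)$.

If $F(x_m)\le a$, then $x_m\le x(a)$, and therefore $\sum_{i\le m}pZ_i\ge\kappa/a-1$. Since $pZ_i\in[0,1]$ has mean $p$, Chernoff's method gives, for $\theta\ge0$,

$$\Pr(F(x_m)\le a)\le\exp\big(\theta+\kappa(e^\theta-1-\theta/a)\big).$$

For (a), the event is empty if $u\ge1$. Otherwise take $a=1-u$ and $\theta=u$, and use

$$e^u-1-\frac{u}{1-u}\le-\frac{u^2}{2}.\tag{4}$$

For (b), take $a=1/(1+v)$ and $\theta=\min\{v,1\}/2$, and use $e^\theta-1-\theta\le\theta^2\le\theta v/2$.

For (c), let $a>1$. If $F(\sup_{k\ge m}x_k)>a$, then $b+\sum_{i\le k}Z_i<(k+1)/a$ for some $k\ge m$. This forces $\sum_{i\le k}Z_i\le k/a$ and $k>ab-1$. As $k\ge1$, we get $k\ge\max\{m,ab/2\}$.

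Take $\theta=(1-1/a)/b$. Since $\mathbb Ee^{-\theta Z_i}\le1-\theta+\theta^2b/2$, the process $\exp\big(\theta\sum_{i\le k}(1-Z_i)-k\theta^2b/2\big)$ is a supermartingale. Ville's inequality bounds the probability of the event by

$$\exp\big(-\tfrac12\max\{\kappa,a/2\}(1-1/a)^2\big).$$

This is at most $e^{-\kappa(a-1)^2/8}$ for $a\le2$, and at most $e^{-\kappa/16-a/32}$ for $a\ge2$. Integrating the tail bounds the second moment by $8/\kappa+2048e^{-\kappa/16}\le110^2/\kappa$. ∎

**Lemma 2 (The predicted cost is not too high).** *There is a random variable $W$ with $\|W\|_2\le(1+110/\sqrt\kappa)D_s$ such that SAF returns $\phi_s\le W$ on the estimates $\hat P_n^{k_n}$, simultaneously for all choices of counts $k_n\ge m$.*

*Proof:* Let $J_n$ be the true optimal forwarding set of $n$, and put $W_z=0$. In order of increasing $D_n$, define $W_n$ as the supremum over $k\ge m$ of the root of

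$$\mathbb E_{\hat P_n^k}\big(x-W(S\cap J_n)\big)^+=1.$$

The values of $W$ on $J_n$ are independent of the samples of $n$. By Lemma 1(c), the variable $\mu_n'=\mathbb E_{P_n}(W_n-W(S\cap J_n))^+$ satisfies $\|\mu'_n\|_2\le1+110/\sqrt\kappa$.

If $\phi\le W$ on $J_n$, then $\mathbb E_{\hat P_n^{k_n}}(\phi_n-W(S\cap J_n))^+\le1$, so $\phi_n\le W_n$. By induction this holds at every node.

Now send an imaginary packet along the true shortest anypath. Let $t_n$ be its expected number of broadcasts at $n$. These numbers are deterministic and sum to $D_s$. A broadcast by $n$ lowers $W$ by at most $\mu_n'$ on average, so $W_s\le\sum_nt_n\mu_n'$. Take $W=W_s$ and apply Minkowski's inequality. ∎

The errors $\xi_n$ are dependent, because $\phi_n$ depends on the samples of all downstream nodes. The next lemma lets us treat them as independent along a route.

**Lemma 3 (Leaving a route out).** *Consider frozen mode. Let $a_1,\dots,a_k$ be distinct nodes other than $z$, and let $\mathcal A$ be the event that SAF settles them in the order $a_k,\dots,a_1$. Let $g_i\ge0$ be functions such that $\mathbb Eg_i(1-F(x_m))\le\gamma_i$ for every node and vector allowed in Lemma 1. Then*

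$$\mathbb E\Big[\mathbf 1_{\mathcal A}\prod_{i=1}^kg_i(\xi_{a_i})\Big]\le\prod_{i=1}^k\gamma_i.$$

*Proof:* For each $i$, run SAF with $a_1,\dots,a_i$ barred from being settled. Call the result $\psi^i$, with value $\infty$ at nodes that remain unsettled. It is measurable with respect to $\mathcal F_i$, the $\sigma$-field generated by the samples of nodes outside $\{a_1,\dots,a_i\}$.

Let $G_i=g_i(1-F(x_m))$, computed for the node $a_i$ and the vector $\psi^i$. Put $G_i=0$ if $\psi^i$ is infinite on all of $\Gamma(a_i)$. Then $\mathbb E[G_i\mid\mathcal F_i]\le\gamma_i$, and $G_j$ is $\mathcal F_i$-measurable for $j>i$. Conditioning successively on $\mathcal F_1,\mathcal F_2,\dots$ gives $\mathbb E\prod_iG_i\le\prod_i\gamma_i$.

On $\mathcal A$, the $i$th barred run agrees with the real run until the latter settles $a_i$. In both runs, every node settled from then on has value at least $\phi_{a_i}$. Thus $(x-\psi^i(S))^+=(x-\phi(S))^+$ for all $S$ and all $x\le\phi_{a_i}$. Hence $x_m=\phi_{a_i}$ and $G_i=g_i(\xi_{a_i})$ on $\mathcal A$. ∎

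A packet always visits nodes in the reverse of their settling order, so the lemma applies to every subsequence of a possible $\pi$.

### B. A Budget Independent of Network Size

**Theorem 1.** *If $pm\ge256\ln V$, the frozen mode of Algorithm 1 satisfies*

$$\frac{\mathbb E[C]}{D_s}\le1+300\sqrt{\frac{\ln V}{pm}}.$$

*Proof:* Suppose first that $V\ge R$. Put $\alpha=8\sqrt{\ln V/\kappa}\le1/2$, and call $n$ *bad* if $\xi_n>\alpha/2$. Every node satisfies

$$\tau_n(\xi_n-\alpha)\le R(\xi_n-\alpha/2)^+-\alpha/2.$$

If $\pi$ contains no bad node, the sum in (3) is negative. Otherwise let $a_1,\dots,a_k$ be its bad nodes in order, and put $a_0=s$. The length of $\pi$ is at least $\sum_i\operatorname{dist}(a_{i-1},a_i)$, where dist is hop distance. The sum in (3) is therefore at most

$$Y=\sum_{i=1}^k\Big[R\big(\xi_{a_i}-\tfrac\alpha2\big)-\tfrac\alpha2\operatorname{dist}(a_{i-1},a_i)\Big].$$

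Let $\theta=4\ln V/\alpha$ and $\lambda=\theta/R$. We bound $Y$ by $e^{\lambda Y}/\lambda$, and then sum over all tuples of bad nodes listed in reverse settling order.

Take $g(\xi)=e^{\theta(\xi-\alpha/2)}\mathbf 1\{\xi>\alpha/2\}$. For $w\ge0$, the tail in Lemma 1(a) at $\alpha/2+w$ is at most $eV^{-8}e^{-8\theta w}$. Integration shows that Lemma 3 applies with $\gamma=4V^{-8}\ge\frac87eV^{-8}$.

At most $V^{j+1}$ nodes lie within $(j+1)r$ hops of a node $a$. Hence

$$\sum_{a'}e^{-\lambda\alpha\operatorname{dist}(a,a')/2}=\sum_{a'}V^{-2\operatorname{dist}(a,a')/R}\le\sum_{j\ge0}V^{j+1}V^{-2j}\le2V.$$

Combining these bounds and using $R\le V$,

$$(1-\alpha)\mathbb EC-\mathbb E\phi_s\le\frac1\lambda\sum_{k\ge1}(8V^{-7})^k\le\frac{4\alpha R}{V^7\ln V}\le\alpha.$$

Since $D_s\ge1$, Lemma 2 gives

$$\frac{\mathbb EC}{D_s}\le\frac{1+110/\sqrt\kappa+\alpha}{1-\alpha}\le1+\frac{220}{\sqrt\kappa}+4\alpha,$$

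which implies the claim.

Now suppose that $V<R$. Every node reachable from $s$ is then within $r$ hops of $s$, since otherwise that neighborhood would contain more than $V$ nodes. So at most $V$ nodes can ever transmit. Let $\rho$ be the maximum of $(1/\mu_n-1)^+$ over these nodes. Lemma 1(b) and Lemma 3 with $k=1$ give

$$\Pr(\rho>v)\le2V\exp(-\kappa\min\{v,v^2\}/4).$$

Integrating, and using the trivial bound for $v^2\le4\ln(2V)/\kappa$, we obtain $\mathbb E\rho^2\le(4\ln(2V)+5)/\kappa\le16\ln V/\kappa$. By (2), $C\le(1+\rho)\phi_s$. The Cauchy–Schwarz inequality and Lemma 2 now give

$$\frac{\mathbb EC}{D_s}\le\Big(1+4\sqrt{\ln V/\kappa}\Big)\Big(1+110/\sqrt\kappa\Big),$$

which again implies the claim. ∎

### C. The Matching Lower Bound

Call a graph *layered* if $s$ alone forms layer $0$, $z$ alone forms layer $\ell+1$, every link leads to the next layer, and every node lies on a path from $s$ to $z$.

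**Lemma 4 (Hiding a good relay).** *Suppose that a layered graph has $\ell\le R$ and some layer with $K\ge2$ nodes. For every rule, there are link laws with floor $p$ on this graph for which the excess is at least $0.03\min\{1,\sqrt{\ln K/\kappa}\}$.*

*Proof:* Call the nodes of that layer *relays*. Make all links out of other nodes perfect. A broadcast by a relay reaches all its neighbors with probability $p$, and none otherwise. For one uniformly chosen *special* relay, replace $p$ by $q=p(1+\delta)$, where $0<\delta\le1/2$.

Then $D_s=\ell+1/q$. Every anypath sends the packet through one definite relay. If that relay is not the special one, the relative extra cost is

$$\frac{1/p-1/q}{\ell+1/q}=\frac{\delta}{1+\ell q}\ge\frac{\delta}{2+\delta}.\tag{5}$$

Let $\Pr_0$ be the law of the experiment with no special relay. Let $\mathcal L_j$ be the likelihood ratio with respect to $\Pr_0$ when $j$ is special, and let $A_j$ be the event that the rule selects $j$. The probability of a correct selection is

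$$\frac1K\sum_j\mathbb E_0[\mathcal L_j\mathbf 1_{A_j}].\tag{6}$$

The events $A_j$ are disjoint, and $\mathbb E_0\mathcal L_j^2=(1+p\delta^2/(1-p))^m\le e^{2\kappa\delta^2}$. By Cauchy–Schwarz, (6) is at most $\sqrt{e^{2\kappa\delta^2}/K}$.

Choose $\delta=\frac12\min\{1,\sqrt{\ln K/\kappa}\}$. Then (6) is at most $K^{-1/4}<0.85$. By (5), the excess averaged over the special relay is at least $0.15\,\delta/2.5$. ∎

**Theorem 2.** *Let $V\ge4$, $0<\varepsilon\le1/40$, and $\Lambda=\min\{\ln V,(\ln d)/p\}$. Over the networks with parameters $p$, $d$ and $V$,*

$$m^*(\varepsilon)=\Theta\!\left(\frac{\Lambda}{p\varepsilon^2}\right),$$

*with universal constants. The lower bound holds even for independent links and at most $V$ nodes in total.*

*Proof:* An $r$-hop neighborhood has at most $\min\{V,d^{r+1}\}\le e^{2\Lambda}$ nodes, so Theorem 1 gives the upper bound.

For the lower bound, let $K$ be the largest number not exceeding $V/2$ of the form $kd^{\ell-1}$, with integers $2\le k\le d$ and $1\le\ell\le R$. Consecutive numbers of this form have ratio at most $2$. So either $K=d^{\lfloor R\rfloor}$ or $K>V/4$, and in both cases $\ln K\ge\Lambda/3$.

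Build a tree of depth $\ell$ in which the root $s$ has $k$ children and every other internal node has $d$ children. Link its $K$ leaves to $z$. This graph has at most $2K\le V$ nodes. Apply Lemma 4 with the leaves as relays. Each relay has one link and all other links are perfect, so the links are independent. ∎

### D. The Exact Constant for Bounded Degree

**Theorem 3.** *Consider networks of any size with floor $p$ and degree at most $d$, and put $\varepsilon_0=p^{-1}\sqrt{\ln d/(2m)}$. As $p\to0$ and $\varepsilon_0\to0$, uniformly in $d\ge2$:*

*(a) the frozen mode has excess at most $(1+o(1))\varepsilon_0$ on every network;*

*(b) every rule has excess at least $(1-o(1))\varepsilon_0$ on some network.*

*Consequently, as $p,\varepsilon\to0$,*

$$m^*(\varepsilon)=(1+o(1))\,\frac{\ln d}{2p^2\varepsilon^2}.$$

*Proof:* Fix $\eta\in(0,1)$, and note that $\kappa=R\ln d/(2\varepsilon_0^2)$.

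(a) Put $\alpha=(1+\eta)\varepsilon_0$ and $\lambda=\ln d/\varepsilon_0$, so that $\lambda^2/\kappa=2\ln d/R$. Since $1\le\tau_n\le R$, we have $e^{\lambda\tau_n(\xi_n-\alpha)}\le g_-(\xi_n)+g_+(\xi_n)$, where

$$g_-(\xi)=e^{\lambda(\xi-\alpha)}\mathbf 1\{\xi\le\alpha\},\qquad g_+(\xi)=e^{\lambda R(\xi-\alpha)}\mathbf 1\{\xi>\alpha\}.$$

Any variable $\xi$ with the tail in Lemma 1(a) satisfies

$$\mathbb Ee^{\theta\xi^+}\le1+\theta\int_0^\infty e^{\theta u+1-\kappa u^2/2}\,du\le\big(1+7\theta/\sqrt\kappa\big)e^{\theta^2/(2\kappa)}.$$

Taking $\theta=\lambda$ and $\theta=\lambda R$ shows that Lemma 3 applies with

$$\gamma_-=d^{-1-\eta+1/R}\big(1+10\sqrt{\ln d/R}\big),\qquad \gamma_+=d^{-\eta R}\big(1+10\sqrt{R\ln d}\big).$$

As $p\to0$, uniformly in $d$, we have $d\gamma_+\to0$ and eventually $d\gamma_-\le2^{-\eta/2}$. So eventually $d(\gamma_-+\gamma_+)\le2^{-\eta/4}$.

The sum in (3) can be positive only if some node of $\pi$ has $\xi_n>\alpha$. There are at most $d^{L-1}$ possible lists $\pi$ of length $L$, and $L$ positions for that node. Using $y\le e^{\lambda y}/\lambda$ and Lemma 3,

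$$(1-\alpha)\mathbb EC-\mathbb E\phi_s\le\frac1\lambda\sum_{L\ge1}Ld^{L-1}\gamma_+(\gamma_-+\gamma_+)^{L-1}\le\frac{\varepsilon_0\,\gamma_+}{(1-2^{-\eta/4})^2\ln d}=o(\varepsilon_0).$$

Also $110/\sqrt\kappa=o(\varepsilon_0)$. By Lemma 2 and $D_s\ge1$, the excess is at most $(1+\eta+o(1))\varepsilon_0$.

(b) Use the construction of Lemma 4 on the full $d$-ary tree of depth $\ell=\lfloor R\rfloor$, with its $K=d^\ell$ leaves linked to $z$. Take $\delta=2(1-\eta)\varepsilon_0$. Then $\ln K\to\infty$ and

$$\kappa\delta^2/2=\big((1-\eta)^2+o(1)\big)\ln K.$$

When $j$ is special, $\ln\mathcal L_j$ is a sum of $m$ i.i.d. terms. Its mean is

$$m\int_p^q\frac{q-x}{x(1-x)}\,dx\le\frac{\kappa\delta^2}{2(1-q)}.$$

The two possible values of each term differ by $\int_p^q\frac{dx}{x(1-x)}\le\delta/(1-q)$. The variance is therefore at most $\kappa(1+\delta)\delta^2/(1-q)=O(\ln K)$. By Chebyshev's inequality, $\mathcal L_j>K^{1-\eta}$ with probability $o(1)$ when $j$ is special.

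Splitting (6) on this event bounds the probability of a correct selection by $o(1)+K^{-\eta}=o(1)$. By (5), the excess is at least $(1-\eta-o(1))\varepsilon_0$.

Since $\eta$ was arbitrary, both parts follow. A rule may ignore probes, so the best worst-case excess is nonincreasing in $m$. Solving for $m$ gives the last statement. ∎

### E. Updating During Exploitation

The lower bounds arise because frozen routes keep using an overrated relay. In updating mode, using that relay corrects its estimate.

**Theorem 4.** *If $pm\ge16$, the expected number $B$ of data broadcasts that the updating mode uses for $T$ packets satisfies*

$$B\le\Big(1+\frac{224}{\sqrt{pm}}\Big)TD_s+\frac{16Nd\sqrt{pm}}{p}.$$

*In particular, for $\varepsilon\le1$, some $m=O(1/(p\varepsilon^2))$ gives a total cost, including probes, of*

$$(1+\varepsilon)TD_s+O\Big(\frac N{p\varepsilon^2}+\frac{Nd}{p\varepsilon}\Big).$$

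*Proof:* Put $\alpha=1/\sqrt\kappa\le1/4$. Let $\hat p^{\,k}_{nJ}$ be the hyperlink delivery ratio under $\hat P_n^k$, and define

$$\beta_n(k)=\sup_{k'\ge k}\ \max_{\emptyset\ne J\subseteq\Gamma(n)}\big(1-p_{nJ}/\hat p^{\,k'}_{nJ}\big).$$

For any law $Q$,

$$\mathbb E_Q(x-\phi(S))^+=\int_{-\infty}^xQ\big(S\text{ meets }\{j:\phi_j\le y\}\big)\,dy.$$

Hence $\xi_n\le\beta_n(k)$ whenever the estimate at $n$ uses at least $k$ samples.

Fix $J$ and $u\in(0,1)$, and let $X_{k'}$ count the first $k'$ broadcasts of $n$ that reach $J$. If $1-p_{nJ}/\hat p^{\,k'}_{nJ}>u$, then $X_{k'}\ge k'p_{nJ}/(1-u)-1$. Apply Ville's inequality to $\exp(uX_{k'}-k'p_{nJ}(e^u-1))$, use (4), and sum over $J$. This gives

$$\Pr(\beta_n(k)>u)\le2^d\exp(1-pku^2/2).$$

For $A\ge1$ and $c>0$, we have $\sum_{k\ge1}\min\{1,Ae^{-ck}\}\le(1+\ln A)/c$. Therefore

$$\sum_{k\ge1}\mathbb E(\beta_n(k)-\alpha)^+\le\int_\alpha^1\frac{2(d+2)}{pu^2}\,du\le\frac{4d}{p\alpha}.\tag{7}$$

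Number the broadcasts of each node, including its probes. Suppose that broadcast $i$ of node $n$ carries data and belongs to a visit that began with $k\ge m$ samples. A packet visits $n$ at most once, so the current route was computed from those $k$ samples.

Call the broadcast *late* if $i>2k$. The length of a visit is geometric, so its expected number of late broadcasts is $\tau_n(1-1/\tau_n)^k\le e^{-\kappa}\tau_n\le\alpha\tau_n$. Thus at most $\alpha B$ broadcasts are late in expectation.

Sum (3) over the packets and take expectations. The right side becomes the expected sum of $\xi_n-\alpha$ over all data broadcasts. A late broadcast contributes at most $1$. Any other broadcast contributes at most $(\beta_n(\lceil i/2\rceil)-\alpha)^+$. By (7) and Lemma 2,

$$(1-\alpha)B-(1+110\alpha)TD_s\le\alpha B+\frac{8Nd}{p\alpha}.$$

Rearranging proves the first bound. The probes add $Nm$ broadcasts. ∎

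We can now compare with earlier bounds. The schedule of [3] carries a factor $N2^d$, and the general bound of [8] carries $B_\star$ and logarithms of the problem size. Even a leave-one-out argument with a union bound over all nodes, as in the second case of Theorem 1, leaves a factor $\ln N$. Theorem 2 replaces these factors by the local quantity $\Lambda$ and shows that nothing smaller is possible.

The criteria differ, however. Our guarantee is relative, holds in expectation, and concerns each given source and destination. The guarantees of [8], [10] hold with high probability for all initial states at once. We also make no claim to improve on logarithmic regret for a fixed network as $T\to\infty$.

## VI. Examples

We report no simulations, and instead evaluate the theorems on several families of networks. The table gives the worst-case number of rounds for frozen routes.

| Family | $m^*(\varepsilon)$ |
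|---|---|
| Two hops through $d$ parallel relays | $\Theta(\log d/(p\varepsilon^2))$ |
| Directed square grids of any size | $\Theta(\log(1/p)/(p\varepsilon^2))$ |
| At most $N$ nodes, any degree | $\Theta(\log N/(p\varepsilon^2))$ |
| Degree at most $d$, any size | $\Theta(\log d/(p^2\varepsilon^2))$ |

The last two rows follow from Theorem 2. The first follows from Theorem 1 and Lemma 4 with $V=d+2$ and $K=d$.

In a grid whose links point right and up, $V\le(r+1)^2$. For the lower bound, take a $K\times K$ grid with $K=\lfloor(R+3)/2\rfloor\ge\sqrt R$, and place $s$ and $z$ at opposite corners. Lemma 4 applies with the middle diagonal as relays. More generally, Theorem 1 gives the same upper bound for any planar deployment with bounded node density and bounded radio range.

Finally, the floor on link quality cannot be dropped. Give $s$ perfect links to two disjoint lines, each consisting of $L$ links that lead to $z$. All these links deliver with probability $1/2$, except one uniformly chosen defective link with probability $\gamma$.

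As $\gamma\to0$, the likelihood ratio of "the defect is on the first line" against "no defect" tends to $2^m/L$ times the number of links on that line that lost every probe. Its variance under "no defect" is $(2^m-1)/L$, and the same holds for the second line. If $2^m=o(L)$, every rule therefore chooses the defective line with probability $1/2-o(1)$ and then pays at least $1/\gamma$. Without a floor, about $\log_2N$ rounds are needed even to keep the excess bounded.

## VII. Conclusion and Future Work

Given a floor $p$ on link quality, the deterministic probing budget of anypath routing depends on the size of a $1/p$-hop neighborhood and not on the size of the network. We determined this budget up to universal constants, found its exact leading constant for bounded degree and weak links, and showed that SAF on smoothed estimates attains both. Updating the estimates from data traffic removes the neighborhood factor, at the price of a one-time additive cost.

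Several questions remain. We do not know whether the factor $d$ in that additive cost is necessary. Our analysis assumes that successive broadcasts are independent and that a sender learns its whole reception set. Bursty losses, and feedback from only the highest-priority receiver, would require new arguments.
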